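# Good Experiments Characterize Polynomial-query Learnability of Quantum Channels of Known Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact learning when a query is a quantum experiment. The oracle is an arbitrary channel, which a teacher picks from a convex set attached to the target concept. The learner may be any quantum algorithm, or even a process without definite causal order, and only queries are counted. Suppose that the size of the target is known and that the oracle acts on polynomially many qubits. We show that polynomially many queries suffice if and only if every subset of at least two concepts has a *good experiment*: a single input state for which every possible answer is far from a noticeable fraction of the subset. In that case a *batch learner* suffices, which only repeats one experiment, measures the answers jointly, and chooses the next experiment classically.

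For a finite set $\mathcal C$ of channels, a batch learner reproduces the classical output of any $Q$-query strategy to constant accuracy with $\tilde O(Q^2\log^3|\mathcal C|)$ queries, whatever the dimension and the noise. The exponent of $Q$ is optimal. When the size of the target is unknown, we give a characterization for isometric channels, and we show that for noisy channels batch learners can be exponentially weaker than quantum algorithms.

## 1 Introduction

Experiments can now be controlled by machines which store and process quantum states. Such a machine may entangle the probes of different runs, feed the output of one run into the next, and measure many outputs together. For some problems it needs exponentially fewer runs than an experimenter who measures after each run [6, 13]. We would therefore like to know which classes of systems can be identified with a reasonable number of runs, and which of these abilities are needed to do so.

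For classical queries, the first question has a uniform answer. Hayashi, Matsumoto, Shinohara and Takeda [16] considered arbitrary query types in the model of Angluin [7]. They showed that a class with known target size is polynomial-query learnable exactly when each of its subsets has a *good query*, which eliminates an inverse polynomial fraction of the subset under every answer. They also proposed to read queries as scientific experiments, and their criterion as a guide for choosing experiments. Balcázar, Castro and Guijarro [11] gave a related characterization by a dimension.

For quantum queries, several individual settings have been studied. Servedio and Gortler [21] related quantum membership queries to classical ones, and their bounds were sharpened and shown to be optimal in [8, 9]. Aaronson and Ben-David [2] bounded quantum speedups on small promise sets. These results concern oracles which encode boolean functions. For general channels, Nuradha and Wilde [19] gave bounds in terms of fidelities between pairs of candidates, and Huang, Kueng and Preskill [17] limited the advantage in average-case prediction. For processes without definite causal order [20], Abbott, Mhalla and Pocreau [4] extended the polynomial method for boolean functions. Parameter estimation and the discrimination of two channels by such processes are studied in [18, 23]. We know of no earlier characterization of learnability for general channels, even for ordinary quantum algorithms.

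In this paper, we show that the criterion of [16] has an exact counterpart for all quantum experiments when the target size is known (Theorem 1). The noise is arbitrary, and the teacher may choose within a convex set of behaviors, as a classical teacher chooses a counterexample. We then show that, for a finite set of channels, batch learners simulate every strategy for every task with classical output (Theorem 2). Thus, for channels with polynomial description length, quantum feedback, entanglement between probes and indefinite causal order give at most a polynomial saving in queries. *Every superpolynomial saving can already be obtained by measuring the answers jointly.* Finally, we treat targets of unknown size (Theorems 3 and 4).

Our proofs rest on two ideas. The first is that, at any fixed channel, a whole strategy is represented by one experiment. For a circuit, this follows from the hybrid argument [12], which replaces the oracle calls one by one in their order. A general strategy has no such order. We instead turn the strategy into a bounded holomorphic function, read the experiment from its derivative, and apply Julia's boundary form of the Schwarz lemma.

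The second idea is that the learner need not identify the answer to an experiment. It only has to notice that the answer differs from the average prediction of the remaining candidates. We construct a joint measurement which does this at a cost independent of the dimension.

## 2 Preliminaries

All spaces are finite dimensional. For states $\rho,\tau$, let $F(\rho,\tau)=\|\sqrt\rho\sqrt\tau\|_1$ be the fidelity and $d(\rho,\tau)=\sqrt{2-2F(\rho,\tau)}$ the Bures distance. Probability distributions are regarded as diagonal states. We use Sion's minimax theorem and the following standard facts (see [22], and [10] for (F3)).

- **(F1)** $d$ is a metric, $d^2\le2$, $d^2$ is jointly convex, and $d(\rho,\tau)^2\le\|\rho-\tau\|_1\le2d(\rho,\tau)$. The fidelity is multiplicative under tensor products and does not decrease under measurements.
- **(F2)** $F(\rho,\tau)^2\le\operatorname{tr}\sqrt\rho\sqrt\tau\le F(\rho,\tau)$. Hence $d(\rho,\tau)^2\le\|\sqrt\rho-\sqrt\tau\|_2^2\le2d(\rho,\tau)^2$.
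- **(F3)** For two finite families of states $(\rho_i)$ and $(\tau_j)$, some measurement guesses the family so that its error probabilities, summed over all states of both families, are at most $\sum_{i,j}F(\rho_i,\tau_j)$.
- **(F4)** For distributions, $d(p,p')^2\le\sum_y p(y)\ln(p(y)/p'(y))$.

An oracle is a channel $N$ from a space $X$ to a space $Y$. An *experiment* is a state $\sigma$ on $X$. To perform it, we prepare the purification $|\sigma\rangle=(\sqrt\sigma\otimes I)\sum_i|i\rangle|i\rangle$ and send its first half to the oracle. This costs one query, and the *answer* is the state
$$N[\sigma]=(N\otimes\mathrm{id})(|\sigma\rangle\langle\sigma|).$$

Fix a space $\mathcal E$ of dimension $\dim X\cdot\dim Y$. A *dilation* of $N$ is an isometry $V:X\to Y\otimes\mathcal E$ with $N(\rho)=\operatorname{tr}_{\mathcal E}V\rho V^\dagger$. If $V_0$ is a dilation of a channel $M$, Uhlmann's theorem gives
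$$F(M[\sigma],N[\sigma])=\max_V\operatorname{Re}\operatorname{tr}(\sigma V_0^\dagger V),\tag{1}$$
where $V$ ranges over the dilations of $N$. Consequently $d(M[\sigma],N[\sigma])^2$ is concave in $\sigma$. By (F1), it is jointly convex in $(M,N)$.

We compare a very strong type of learner with a weak one. Let $J(N)$ denote the Choi operator of $N$.

**Definition 1.** *A $Q$-query* strategy *is a finite family of positive semidefinite operators $W_y$ such that the numbers*
$$P_N(y)=\operatorname{tr}\big(W_y\,J(N)^{\otimes Q}\big)$$
*sum to one for every channel $N$. We call $P_N$ its output distribution on $N$.*

Every quantum algorithm with at most $Q$ oracle calls is a $Q$-query strategy [14]. So is every process in the sense of [20] with $Q$ slots and a classical outcome, whether or not its calls have a causal order.

**Definition 2.** *A* batch learner *works in rounds. In each round it uses its classical record and coins to choose an experiment $\sigma$ and a number $K$. It performs $\sigma$ independently $K$ times, measures the $K$ answers jointly, and keeps only the classical outcome.*

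A *concept* $c$ is a nonempty compact convex set of channels, namely the behaviors allowed to the teacher. Its set of possible answers is $c[\sigma]=\{N[\sigma]:N\in c\}$. A single channel is a special case. So is a concept under classical queries, for which we take all channels that measure the query and return a legal answer, possibly at random.

Concepts are named by strings, and the *size* of a concept is the length of its shortest name. For positive integers $m,n$, a class $\mathcal C$ provides the set $\mathcal C_{m,n}$ of its concepts with length parameter $n$ and size at most $m$. Thus $\log|\mathcal C_{m,n}|=O(m)$. We assume that these concepts share spaces $X,Y$ of at most polynomially many qubits in $m$ and $n$.

**Definition 3.** *A class $\mathcal C$ is* polynomial-query learnable with known size *if there is a polynomial $p$ such that, for all $m,n$, some $p(m,n)$-query strategy satisfies $P_N(c)\ge2/3$ whenever $N\in c\in\mathcal C_{m,n}$.*

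Throughout the paper, we impose no bound on computation and no uniformity in $m,n$.

## 3 Representative Experiments

We first show that one experiment detects every departure from a channel $M$ that a given strategy detects. It is essential that the experiment does not depend on the alternative $N$.

**Lemma 1.** *For every $Q$-query strategy and every channel $M$, there is an experiment $\sigma_M$ such that for all channels $N$,*
$$d(P_M,P_N)^2\le4Q\cdot d(M[\sigma_M],N[\sigma_M]).$$

We call $\sigma_M$ the *representative experiment* at $M$.

*Proof.* (A holomorphic function) For a linear map $Z:X\to Y\otimes\mathcal E$, put
$$|Z\rangle\!\rangle=(Z\otimes I)\sum_i|i\rangle|i\rangle,\qquad J_Z=\operatorname{tr}_{\mathcal E}|Z\rangle\!\rangle\langle\!\langle Z|,\qquad w_y(Z)=(W_y^{1/2}\otimes I_{\mathcal E^{\otimes Q}})|Z\rangle\!\rangle^{\otimes Q}.$$
Then $\|w_y(Z)\|^2=\operatorname{tr}(W_yJ_Z^{\otimes Q})$. Suppose that $Z$ has operator norm $\|Z\|\le1$, and let $\tau$ be any state on $Y$. The map
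$$\rho\mapsto\operatorname{tr}_{\mathcal E}Z\rho Z^\dagger+\operatorname{tr}\big((I-Z^\dagger Z)\rho\big)\,\tau$$
is a channel whose Choi operator dominates $J_Z$. Tensor powers preserve the order of positive operators, so $\sum_y\|w_y(Z)\|^2\le1$.

Fix a dilation $V_0$ of $M$, and define
$$f(Z)=\sum_y\langle w_y(V_0),w_y(Z)\rangle .$$
This is a homogeneous polynomial of degree $Q$ in the entries of $Z$, and $f(V_0)=1$. By the Cauchy–Schwarz inequality, $|f(Z)|\le1$ for $\|Z\|\le1$, and
$$|f(V)|\le F(P_M,P_N)\quad\text{for every dilation $V$ of $N$.}\tag{2}$$

(The experiment) Let $\ell$ be the derivative of $f$ at $V_0$, a complex linear functional. Homogeneity gives $\ell(V_0)=Q$. Since $\operatorname{Re}f$ attains its maximum over the convex unit ball at $V_0$, we have $\operatorname{Re}\ell(Z)\le Q$ for $\|Z\|\le1$. Hence $\ell(Z)=Q\operatorname{tr}(\Lambda^\dagger Z)$, where $\|\Lambda\|_1\le1$ and $\operatorname{tr}(\Lambda^\dagger V_0)=1$.

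Take a singular value decomposition $\Lambda=\sum_i\lambda_i|u_i\rangle\langle x_i|$ with $\lambda_i>0$. The equality $\sum_i\lambda_i\langle u_i|V_0|x_i\rangle=1$ forces $\sum_i\lambda_i=1$ and $u_i=V_0x_i$. Thus $\sigma=\sum_i\lambda_i|x_i\rangle\langle x_i|$ is a state, and
$$\ell(Z)=Q\operatorname{tr}(\sigma V_0^\dagger Z).\tag{3}$$
We set $\sigma_M=\sigma$.

(An analytic disc) Now fix $N$, and let $\delta=d(M[\sigma],N[\sigma])$. By (1), some dilation $V$ of $N$ satisfies $\operatorname{Re}\operatorname{tr}(\sigma V_0^\dagger V)=1-\delta^2/2$. Let $0<r<1$ and $s=\sqrt{1-r^2}$. We join $rV$ to $V_0$ inside the unit ball by the lurking isometry construction of interpolation theory [5].

The operator $L=(I-rV^\dagger V_0)/s$ is invertible, since $r<1$. Put
$$A=I-sL^{-1},\qquad B=(V_0-rV)L^{-1},\qquad U=\begin{pmatrix}A&sI\\B&rV\end{pmatrix}.$$
Then $U(0,x)=(sx,rVx)$ and $U(Lx,x)=(Lx,V_0x)$ for $x\in X$. The vectors $(0,x)$ and $(Lx,x)$ span $X\oplus X$. Inner products within each of these two families are clearly preserved. Those between the families are preserved because $sL+rV^\dagger V_0=I$. Hence $U$ is an isometry, and in particular $\|A\|\le1$.

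Define
$$G(z)=s(I-zA)^{-1},\qquad\varphi(z)=rV+zBG(z).$$
These functions are analytic for $|z|<1$. They are also analytic near $z=1$, because $I-A=sL^{-1}$ is invertible. We have $G(1)=L$, $\varphi(0)=rV$ and $\varphi(1)=V_0$. Moreover, $U(zG(z)x,x)=(G(z)x,\varphi(z)x)$. Since $U$ is an isometry,
$$I-\varphi(\omega)^\dagger\varphi(z)=(1-\bar\omega z)\,G(\omega)^\dagger G(z).$$
Taking $\omega=z$ shows that $\|\varphi(z)\|\le1$ for $|z|<1$. Taking $\omega=1$ and differentiating at $z=1$ shows that $V_0^\dagger\varphi'(1)=L^\dagger L$.

(The estimate) The function $h=f\circ\varphi$ is bounded by one on the unit disc, and $h(1)=1$. Let $u=(1-r)/(1+r)$. By (3) and $V_0^\dagger VV^\dagger V_0\le I$,
$$h'(1)=Q\operatorname{tr}(\sigma L^\dagger L)\le Q\,\frac{(1-r)^2+r\delta^2}{1-r^2}\le Q\Big(u+\frac{\delta^2}{4u}\Big).$$
On the other hand, $a=|h(0)|=r^Q|f(V)|$ is at most $F(P_M,P_N)$ by (2). The Schwarz–Pick lemma gives $|h(t)|\le(a+t)/(1+at)$ for $0<t<1$. Therefore
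$$h'(1)=\lim_{t\uparrow1}\frac{1-\operatorname{Re}h(t)}{1-t}\ge\frac{1-a}{1+a}\ge\frac{1-F(P_M,P_N)}2=\frac{d(P_M,P_N)^2}4 .$$
Since $u\in(0,1)$ is arbitrary, we take $u=\delta/2$, or let $u\to0$ if $\delta=0$. □

**Lemma 2.** *Let $|\mathcal T|\ge2$, and suppose that a $Q$-query strategy outputs $c$ on the channel $N_c$ with probability at least $2/3$, for each $c\in\mathcal T$. Then for every channel $M$,*
$$\frac1{|\mathcal T|}\sum_{c\in\mathcal T}d(M[\sigma_M],N_c[\sigma_M])^2\ge\gamma_Q,\qquad\text{where }\gamma_Q=\frac1{2(144Q)^2}.$$

*Proof.* At most one $c$ has $P_M(c)>1/2$. For every other $c$, (F1) gives $d(P_M,P_{N_c})\ge1/6$, and Lemma 1 gives $d(M[\sigma_M],N_c[\sigma_M])\ge1/(144Q)$. These $c$ form at least half of $\mathcal T$. □

## 4 Good Experiments

We now characterize learnability with known size. The next definition follows that of a good query in [16]. It includes a tolerance, because finitely many copies determine a state only approximately.

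**Definition 4.** *For a set $\mathcal T$ of concepts, an experiment $\sigma$ and a state $\rho$, let*
$$\mathit{Cons}_\varepsilon(\mathcal T,\sigma,\rho)=\{c\in\mathcal T: d(\rho,\tau)\le\varepsilon\text{ for some }\tau\in c[\sigma]\}.$$
*The experiment $\sigma$ is $\varepsilon$-good for $\mathcal T$ if $|\mathit{Cons}_\varepsilon(\mathcal T,\sigma,\rho)|\le(1-\varepsilon)|\mathcal T|$ for every state $\rho$.*

Our learner uses Aaronson's *shadow tomography* theorem [1]. It states that for any operators $0\le E_1,\dots,E_k\le I$ in dimension $D$, there is a measurement on $\mathrm{poly}(\log k,\log D,1/\xi,\log(1/\zeta))$ copies of an unknown state $\rho$ which, with probability at least $1-\zeta$, estimates every $\operatorname{tr}(E_i\rho)$ within $\xi$.

> **Algorithm** ELIMINATE($m,n$)
> **begin**
> &emsp;$H:=\mathcal C_{m,n}$;
> &emsp;**for** at most $R$ rounds, **while** $|H|\ge2$ **do**
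> &emsp;&emsp;Choose an $\varepsilon$-good experiment $\sigma$ for $H$, and $E_c,a_c$ satisfying (4);
> &emsp;&emsp;Perform $\sigma$ exactly $6RK^2$ times;
> &emsp;&emsp;Select $K$ of the answers at random, in random order;
> &emsp;&emsp;Obtain from them an estimate $e_c$ for each $E_c$ by shadow tomography;
> &emsp;&emsp;$H:=\{c\in H:e_c\ge a_c-\alpha/5\}$
> &emsp;**endfor**;
> &emsp;**if** $|H|=1$ **then** output its element
> **end.**

**Fig. 1.** A batch learner for targets of known size. The parameters are fixed in the proof of Theorem 1.

**Theorem 1.** *A class $\mathcal C$ is polynomial-query learnable with known size if and only if there is a polynomial $q$ such that, for all $m,n$, every $\mathcal T\subseteq\mathcal C_{m,n}$ with $|\mathcal T|\ge2$ has a $1/q(m,n)$-good experiment.*

*In that case, a batch learner identifies the target $c^*$ with probability at least $5/6$ using polynomially many queries. This holds even if, at the start of each round, the teacher sees the record and the experiment and chooses a separate channel in $c^*$ for each call.*

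*Proof.* (if part) Let $\varepsilon=1/q(m,n)$ and $\alpha=\varepsilon^3/2$, and let $\sigma$ be $\varepsilon$-good for $H$. Take any state $\rho$ and any $\tau_c\in c[\sigma]$ for $c\in H$. At least an $\varepsilon$ fraction of $H$ has $d(\rho,\tau_c)>\varepsilon$. So (F1) gives
$$\max_{0\le E_c\le I}\ \frac1{|H|}\sum_{c\in H}\operatorname{tr}E_c(\tau_c-\rho)=\frac1{2|H|}\sum_{c\in H}\|\tau_c-\rho\|_1\ge\alpha .$$
The expression being maximized is bilinear, and all domains are compact and convex. By the minimax theorem, one choice of $(E_c)$ works for all $\rho$ and $(\tau_c)$. With $a_c=\min_{\tau\in c[\sigma]}\operatorname{tr}(E_c\tau)$, we obtain
$$\frac1{|H|}\sum_{c\in H}\big(a_c-\operatorname{tr}(E_c\rho)\big)\ge\alpha\quad\text{for every state }\rho.\tag{4}$$

Let $R=\lceil(2/\alpha)\ln|\mathcal C_{m,n}|\rceil$. Let $K$ be a number of copies sufficient for shadow tomography of $|\mathcal C_{m,n}|$ operators, with accuracy $\alpha/5$ and failure probability $1/(12R)$. Both numbers are polynomial in $m$ and $n$, and hence so is the number of queries in Fig. 1.

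Consider one round. Let $\rho_1,\rho_2,\dots\in c^*[\sigma]$ be its answers, and let $\rho$ be their average. By convexity, $\rho\in c^*[\sigma]$. The selected answers are in the uniform mixture of the states $\rho_{i_1}\otimes\dots\otimes\rho_{i_K}$ over tuples of distinct indices. The mixture over all tuples is $\rho^{\otimes K}$, and the fraction of tuples with a repeated index is at most $K^2/(12RK^2)=1/(12R)$. So, except with probability $1/(6R)$, we have $|e_c-\operatorname{tr}(E_c\rho)|\le\alpha/5$ for all $c\in H$.

Suppose that this holds in every round, which has probability at least $5/6$. Since $\operatorname{tr}(E_{c^*}\rho)\ge a_{c^*}$, the target is never removed. Each summand in (4) is at most one, so at least an $\alpha/2$ fraction of the summands are at least $\alpha/2$. The corresponding concepts satisfy $e_c\le a_c-3\alpha/10$ and are removed. As $(1-\alpha/2)^R|\mathcal C_{m,n}|\le1$, the algorithm ends with $H=\{c^*\}$.

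(only if part) Let a $Q$-query strategy learn $\mathcal C_{m,n}$, and fix $\mathcal T$. For an experiment $\sigma$ and a tuple $\mathbf N=(N_c)_{c\in\mathcal T}$ with $N_c\in c$, define
$$g(\sigma,\mathbf N)=\frac1{|\mathcal T|^2}\sum_{c,c'\in\mathcal T}d(N_c[\sigma],N_{c'}[\sigma])^2 .$$
Given $\mathbf N$, let $M$ be the average of the channels $N_c$. Convexity of $d^2$ and Lemma 2 give $g(\sigma_M,\mathbf N)\ge\gamma_Q$. The function $g$ is continuous, concave in $\sigma$ and convex in $\mathbf N$. By the minimax theorem, a single $\sigma$ satisfies $g(\sigma,\mathbf N)\ge\gamma_Q$ for all $\mathbf N$.

We claim that $\sigma$ is $\varepsilon$-good for $\varepsilon=\gamma_Q/9$. Otherwise there are $\rho$ and $\mathbf N$ such that $d(\rho,N_c[\sigma])\le\varepsilon$ for more than a $1-\varepsilon$ fraction of $\mathcal T$. Each pair of such concepts contributes at most $(2\varepsilon)^2$. The other pairs form at most a $2\varepsilon$ fraction, and each contributes at most $2$. Thus $g(\sigma,\mathbf N)\le4\varepsilon^2+4\varepsilon<\gamma_Q$, a contradiction. □

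As a special case, consider any finite set of classical queries, such as any combination of Angluin's queries up to a given length. An *answering function* $a$ for a concept assigns a legal answer $a(x)$ to every query $x$. It is accessed in superposition through the unitary $O_a|x,z\rangle=|x,z\oplus a(x)\rangle$.

**Corollary 1.** *Suppose that a $Q$-query strategy identifies each $c\in\mathcal C_{m,n}$ from $O_a$ with probability at least $2/3$, for every answering function $a$ of $c$. Then a deterministic classical learner identifies it with $O(Q^2\log|\mathcal C_{m,n}|)$ queries from the same set.*

*Proof.* Let $|\mathcal T|\ge2$ and $\delta=\gamma_Q/4$. Suppose that every query $x$ has an answer $a_0(x)$ which is legal for more than $(1-\delta)|\mathcal T|$ concepts of $\mathcal T$. Choose answering functions $a_c$ which agree with $a_0$ wherever possible. Let $\sigma$ be the representative experiment at $O_{a_0}$, and let $\pi$ be the distribution of $x$ in $\sigma$. Then
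$$d(O_{a_0}[\sigma],O_{a_c}[\sigma])^2\le4\,\pi\{x:a_c(x)\ne a_0(x)\}.$$
The average over $c$ is less than $4\delta$, contrary to Lemma 2. So some query removes a $\delta$ fraction of $\mathcal T$ under every answer, and the greedy learner of [16] gives the bound. □

## 5 Separating Tests

This section deals with a finite set $\mathcal C$ of single channels. We remove the dependence on the dimension and obtain the optimal exponent of $Q$. We also treat all tasks at once, including estimation, prediction and testing, by reproducing the whole output distribution of a strategy.

**Definition 5.** *A* random test *draws coins which determine a number $K\ge0$ and a two-outcome measurement on $K$ copies of a state.*

Given states $(\rho_c)_{c\in\mathcal C}$ and the coins, let $p_c$ be the outcome distribution on $\rho_c^{\otimes K}$. For a distribution $\mu$ on $\mathcal C$, put $p_\mu=\sum_c\mu(c)p_c$ and $\rho_\mu=\sum_c\mu(c)\rho_c$. The next lemma gives one test which separates every candidate from every mixture of candidates.

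**Lemma 3.** *Let $|\mathcal C|\ge2$ and $0<\beta\le1/2$. For any states $(\rho_c)_{c\in\mathcal C}$, there is a random test with $\mathbb E K=O(\log^2(|\mathcal C|/\beta)\log(1/\beta))$ such that for all $c$ and $\mu$,*
$$\mathbb E\,d(p_c,p_\mu)^2\ge\frac{d(\rho_c,\rho_\mu)^2}{2560}-2\beta .$$

*Proof.* We first construct a test for one scale $0<r\le1$, using a randomly shifted projection as in locality-sensitive hashing [15]. Let $\lambda=\ln(|\mathcal C|^2/\beta)$ and $K=\lceil8\lambda^2/r^2\rceil$. Draw a standard Gaussian vector $g$ in the real Hilbert space of Hermitian matrices, and an independent uniform $\theta\in[0,4)$. Put
$$x_c=\big(\langle g,\sqrt{\rho_c}\rangle/r+\theta\big)\bmod4,\qquad A=\{c:x_c\in[0,1)\},\qquad B=\{c:x_c\in[2,3)\}.$$
The test is the measurement of (F3) for the families $(\rho_c^{\otimes K})_{c\in A}$ and $(\rho_c^{\otimes K})_{c\in B}$.

Call $g$ *regular* if
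$$|\langle g,\sqrt{\rho_c}-\sqrt{\rho_{c'}}\rangle|\le\sqrt{2\lambda}\,\|\sqrt{\rho_c}-\sqrt{\rho_{c'}}\|_2\quad\text{for all }c,c'.$$
By the Gaussian tail bound, this fails with probability at most $|\mathcal C|^2e^{-\lambda}=\beta$. For $c\in A$ and $c'\in B$, the left side is at least $r$. So if $g$ is regular, (F2) gives $d(\rho_c,\rho_{c'})^2\ge r^2/(4\lambda)$, and hence $F(\rho_c,\rho_{c'})^K\le e^{-\lambda}$. By (F3), the test then errs with probability at most $\beta$ on each member of $A\cup B$.

Suppose that $g$ is regular and $c\in A$. The outcome "$B$" has probability at most $\beta$ under $p_c$, and at least $\mu(B)/2$ under $p_\mu$. Since $(\sqrt a-\sqrt b)^2\ge a/2-b$ for $a,b\ge0$,
$$d(p_c,p_\mu)^2\ge\mu(B)/4-\beta.\tag{5}$$

Next, let $d(\rho_c,\rho_{c'})\ge r$. The point $x_c$ is uniform and independent of $x_{c'}-x_c\bmod 4$. By (F2), this difference is a Gaussian of variance at least one, reduced modulo 4. Its density is at least $e^{-2}/\sqrt{2\pi}>1/20$ everywhere. Indeed, this holds for variance one, and convolution preserves a lower bound. So $\Pr[c\in A,\ c'\in B]\ge1/80$. Taking expectations in (5), and allowing for irregular $g$, we get
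$$\mathbb E\,d(p_c,p_\mu)^2\ge\frac{\mu\{c':d(\rho_c,\rho_{c'})\ge r\}}{320}-2\beta.\tag{6}$$

Finally, we choose the scale at random. Let $J=\lceil\log_4(1/\beta)\rceil$. For $j=0,\dots,J$, use $r=2^{-j}$ with probability $4^{-j}/2$. With the remaining probability, do nothing. Then $\mathbb EK=O(\lambda^2(J+1))$. Every $x\in[0,\sqrt2]$ satisfies
$$x^2\le\beta+4\sum_{j=0}^J4^{-j}\,\mathbf 1[x\ge2^{-j}].$$
Averaging (6) over the scale therefore gives
$$\mathbb E\,d(p_c,p_\mu)^2\ge\frac1{2560}\Big(\sum_{c'}\mu(c')\,d(\rho_c,\rho_{c'})^2-\beta\Big)-\frac43\beta .$$
The lemma follows from the convexity of $d^2$. □

The learner in Fig. 2 combines Lemmas 1 and 3 with the classical method of predicting by posterior mixtures (see [24]). It always performs the experiment which represents the given strategy at its current average channel.

> **Algorithm** SIMULATE($R,\beta$)
> **Given** a set $\mathcal C$ of channels and a strategy
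> **begin**
> &emsp;$\mu_1:=$ the uniform distribution on $\mathcal C$;
> &emsp;**for** $t:=1$ **to** $R$ **do**
> &emsp;&emsp;$M_t:=\sum_c\mu_t(c)\,c$; &ensp;$\sigma_t:=\sigma_{M_t}$;
> &emsp;&emsp;Draw the test of Lemma 3 for the states $(c[\sigma_t])_{c\in\mathcal C}$;
> &emsp;&emsp;Run it on answers to $\sigma_t$, and let $o$ be the outcome;
> &emsp;&emsp;$\mu_{t+1}(c):=\mu_t(c)\,p_c(o)/p_{\mu_t}(o)$ for all $c$
> &emsp;**endfor**;
> &emsp;Choose $t\in\{1,\dots,R\}$ uniformly, and output a sample from $P_{M_t}$
> **end.**

**Fig. 2.** A batch learner which simulates a strategy. The last step needs no query, since $M_t$ is known.

**Theorem 2.** *Let $\mathcal C$ be a finite set of at least two channels from $X$ to $Y$, and let $0<\eta<1$. For every $Q$-query strategy, there is a batch learner whose output distribution on each $c\in\mathcal C$ is within total variation distance $\eta$ of $P_c$. Its number of queries is*
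$$O\!\left(\frac{Q^2}{\eta^5}\,\log|\mathcal C|\,\log^2\frac{Q|\mathcal C|}{\eta}\,\log\frac{2Q}{\eta}\right),$$
*with an absolute implied constant.*

*Proof.* Run SIMULATE with $\beta=2^{-21}\eta^4/Q^2$ and $R=\lceil\beta^{-1}\ln|\mathcal C|\rceil$. Let $c$ be the target, and put $\delta_t=d(c[\sigma_t],M_t[\sigma_t])$.

Given the past and the coins of round $t$, the expectation of $\ln\mu_{t+1}(c)-\ln\mu_t(c)$ is the relative entropy of $p_c$ with respect to $p_{\mu_t}$. By (F4) and Lemma 3, its expectation given the past is at least $\delta_t^2/2560-2\beta$. Since $\ln\mu_t(c)$ starts at $-\ln|\mathcal C|$ and never exceeds zero,
$$\frac1R\sum_{t=1}^R\mathbb E\,\delta_t^2\le2560\Big(2\beta+\frac{\ln|\mathcal C|}R\Big)\le2^{13}\beta .$$
By (F1) and Lemma 1, the total variation distance between $P_{M_t}$ and $P_c$ is at most $2\sqrt{Q\delta_t}$. The output distribution is the average of the $P_{M_t}$ over $t$ and over the run. By Jensen's inequality, its distance from $P_c$ is at most $2\sqrt Q\,(2^{13}\beta)^{1/4}=\eta/2$.

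The expected number of queries is $O(R\log^2(|\mathcal C|/\beta)\log(1/\beta))$. We stop the learner if it would exceed $2/\eta$ times this expectation. By Markov's inequality, this changes the output distribution by at most $\eta/2$. □

The exponent of $Q$ is optimal, as the standard phase example shows. The unitaries $I$ and $\operatorname{diag}(1,e^{i\pi/Q})$ are perfectly distinguished by $Q$ calls in sequence. Their answers to any experiment have fidelity at least $\cos(\pi/2Q)$. By (F1) and induction on the rounds, the two output distributions of a batch learner with at most $b$ queries have fidelity at least $\cos^b(\pi/2Q)$. So distinguishing them requires $b=\Omega(Q^2)$.

The joint measurements are necessary as well. Measuring the answers one at a time can cost exponentially many queries, already for a testing problem on $2^{O(n)}$ states which joint measurements solve with polynomially many copies [13, 17].

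## 6 Specifying Experiments

We turn to targets of unknown size. Here the concepts are single channels, their spaces depend only on $n$, and $\mathcal C_n=\bigcup_m\mathcal C_{m,n}$. An algorithm *learns $\mathcal C$ without the size* if it receives only $n$ and, for some polynomial $p$, outputs each target $c\in\mathcal C_{m,n}$ within $p(m,n)$ queries with probability at least $2/3$. To confirm a hypothesis in this setting, specifying queries were introduced in [16]. Their counterpart is the following.

**Definition 6.** *An experiment $\sigma$ is $\varepsilon$-specifying for $c\in\mathcal C_n$ if $d(c[\sigma],h[\sigma])\ge\varepsilon$ for every $h\in\mathcal C_n$ other than $c$.*

**Theorem 3.** *Suppose that every concept has the form $\rho\mapsto V\rho V^\dagger$ for an isometry $V$. Then a quantum algorithm learns $\mathcal C$ without the size if and only if there is a polynomial $q$ such that for all $m,n$:*

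1. *every $\mathcal T\subseteq\mathcal C_{m,n}$ with $|\mathcal T|\ge2$ has a $1/q(m,n)$-good experiment;*
2. *every $c\in\mathcal C_{m,n}$ has a $1/q(m,n)$-specifying experiment.*

*In that case a batch learner suffices. The two conditions are necessary for arbitrary channels.*

*Proof.* (if part) At stage $i=1,2,\dots$, run ELIMINATE with $m=2^i$. If it outputs $h$, perform a specifying experiment $\sigma$ for $h$ exactly $\lceil2(i+3)q(m,n)^2\rceil$ times. Measure the projection onto the pure state $h[\sigma]$ on each answer, and output $h$ if all answers pass.

If $h$ is wrong, each answer passes with probability at most $1-1/(2q(m,n)^2)$. So a wrong concept is output with probability at most $\sum_ie^{-i-3}<1/6$. At the first stage where $m$ reaches the size of the target, ELIMINATE returns the target with probability at least $5/6$, and the target always passes. The number of queries up to this stage is polynomial.

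(only if part) Stop the learner after $Q=p(m,n)$ queries. Condition 1 follows from Theorem 1. For $c\in\mathcal C_{m,n}$ and $h\ne c$, we have $P_c(c)\ge2/3$ and $P_h(c)\le1/3$. By Lemma 1, the representative experiment at $c$ is $1/(36Q)$-specifying. □

For noisy channels, the conclusion about batch learners fails. The next example is in the spirit of the quantum oracle of Aaronson and Kuperberg [3]: the oracle recognizes certain states, which a learner can pass on but cannot describe.

**Theorem 4.** *For each $n\ge4$, there is a set $\mathcal C_n$ of channels on $O(n)$ qubits, with $\log|\mathcal C_n|=O(n2^n)$, and a member $N_0$ with the following properties. A quantum algorithm decides without error whether the oracle is $N_0$ using two queries. Every batch learner which decides this with probability $2/3$ needs more than $2^{n-4}$ queries.*

*Proof.* Let $k=4^n$, $D=k^2$ and $b=2^{n-4}$. The input space is $\mathbb C^D$ with an extra basis vector "ask". The output space is $\mathbb C^D$ with extra basis vectors "yes" and "no". For a projection $\Pi$ of rank $k$ on $\mathbb C^D$, each channel in Table 1 measures its input, discards it, and prepares the listed output.

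**Table 1.** The output of each channel for each outcome of the measurement.

| | ask | $\Pi$ | $I_D-\Pi$ |
|---|---|---|---|
| $N_0$ | $I_D/D$ | no | no |
| $N'_\Pi$ | $\Pi/k$ | no | no |
| $N_\Pi$ | $\Pi/k$ | yes | no |

Note that $N_0$ does not depend on $\Pi$. By Carathéodory's theorem, some distribution on at most $D^{4b}+1$ projections has the same value of $\mathbb E\,\Pi^{\otimes2b}$ as the Haar distribution. By partial traces, it also has the same lower moments. We draw $\Pi$ from this distribution, and let $\mathcal C_n$ consist of $N_0$ and the $N_\Pi$ in its support.

The quantum algorithm sends "ask" and feeds the output back to the oracle. It receives "no" from $N_0$ and "yes" from every $N_\Pi$.

Now take a batch learner with at most $b$ queries. A call to $N'_\Pi$ can be implemented from one copy of $\Pi/k$, and a call to $N_0$ in the same way from one copy of $I_D/D$. So on these channels, the entire run is a fixed measurement on $b$ copies of the respective state.

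We first compare $N_0$ with $N'_\Pi$. The states $\mathbb E(\Pi/k)^{\otimes b}$ and $(I_D/D)^{\otimes b}$ are mixtures of the vectors $U^{\otimes b}|i_1,\dots,i_b\rangle$. Here $U$ is Haar random, and the indices are uniform in $\{1,\dots,k\}$ and $\{1,\dots,D\}$, respectively. After averaging over $U$, all tuples of distinct indices give the same state. Hence the output distribution on $N_0$ and that on a random $N'_\Pi$ are within total variation distance $b^2/(2k)$.

We next compare $N'_\Pi$ with $N_\Pi$. The two runs agree unless some call has the outcome $\Pi$. Let $\sigma_t$ be the experiment of the $t$-th call in the run on $N'_\Pi$, or zero if there is no such call. The distance between the output distributions is then at most $\sum_{t\le b}\mathbb E\operatorname{tr}(\sigma_t\Pi)$.

The state $\sigma_t$ is a function of the classical record and the coins. Since $(\Pi/k)^{\otimes b}\le k^b(I_D/D)^{\otimes b}$, their law is at most $k^b$ times their law under $N_0$, which is independent of $\Pi$. For a fixed unit vector $x\in\mathbb C^D$, the Haar moments give
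$$\mathbb E\langle x|\Pi|x\rangle^{2b}=\prod_{i=0}^{2b-1}\frac{k+i}{D+i}\le\Big(\frac2k\Big)^{2b}.$$
By convexity, the same bound holds for every fixed input state. Therefore
$$\mathbb E\operatorname{tr}(\sigma_t\Pi)\le\Big(\mathbb E\big[(\operatorname{tr}\sigma_t\Pi)^{2b}\big]\Big)^{1/2b}\le\big(k^b(2/k)^{2b}\big)^{1/2b}=\frac2{\sqrt k}.$$

In total, the output distributions on $N_0$ and on a random $N_\Pi$ are within $b^2/(2k)+2b/\sqrt k<1/3$. So the learner cannot be correct with probability $2/3$ on all of $\mathcal C_n$. □

In particular, the simulation in Theorem 2 can require $\Omega(\log|\mathcal C|/\log\log|\mathcal C|)$ queries even when $Q=2$. We also get the following separation.

**Corollary 2.** *There is a class of channels which a quantum algorithm learns without the size, but which no batch learner learns without the size.*

*Proof.* Take the sets of Theorem 4. Give $N_0$ size one. Give all other members of $\mathcal C_n$ a common size $m_n$, so large that there are enough names and that $m_n$ queries identify the target by tomography. The quantum algorithm makes its two queries, and runs tomography only after "yes". A batch learner stopped after $p(1,n)$ queries would decide whether the target is $N_0$, contrary to Theorem 4 for large $n$. □

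## 7 Conclusion

We have shown that, for targets of known size, good experiments characterize polynomial-query learnability from arbitrary quantum oracles on polynomially many qubits. The same criterion holds for batch learners, for quantum algorithms and for processes without causal order. For targets of unknown size, good and specifying experiments characterize learnability of isometric channels. For noisy channels, quantum feedback can give an exponential saving in confirming a hypothesis.

Three questions remain. The dependence on $\log|\mathcal C|$ in Theorem 2 is cubic, while our lower bound is nearly linear. We have no characterization for noisy targets of unknown size. Finally, our learners may need exponential computation, and it would be interesting to find classes for which good experiments can be chosen and analyzed efficiently.
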